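\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}

\title{Quantum Bertrand duopoly with measured prices:\\ how close can symmetric equilibria come to monopoly?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\c{a}ckiewicz and S\l adkowski showed that every symmetric pure equilibrium of the Li--Du--Massar Bertrand duopoly yields zero profit. Their prices are expectation values. We study the same scheme when the prices are the measurement outcomes. For a class of identical input states that includes the vacuum, the game has exactly one equilibrium, even among correlated ones. It is pure, symmetric and profitable. We then find the optimal rate of approach to the monopoly profit as the entanglement parameter $\gamma$ tends to infinity. Over all independent, identical, centred inputs of finite variance and all symmetric mixed Nash equilibria, the infimum of the relative loss is $(C+o(1))\e^{-2\gamma}$. Here $C=4(\alpha^2/3)^{3/2}\approx0.814$, and $\alpha$ is the largest zero of the derivative of the Airy function. Games with a unique equilibrium attain this rate.
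\end{abstract}

\section{Introduction}
Li, Du and Massar \cite{ldm} proposed a quantum scheme for games with continuous strategies. In their Cournot duopoly the equilibrium profits tend to the Pareto optimum as the entanglement parameter $\gamma$ grows. The scheme has been applied to price competition with differentiated products \cite{lo} and with capacity constraints \cite{sss}. Its Cournot version has been studied with squeezed inputs \cite{lqd}, with more general entangling operators \cite{bl}, and without entanglement \cite{sbl}.

Fr\c{a}ckiewicz and S\l adkowski \cite{fs} treated the original Bertrand model, with a homogeneous product and unlimited capacities. They found a continuum of pure equilibria, in each of which at least one firm earns nothing. They concluded that the scheme does not lead to a unique, Pareto optimal outcome. With a second scheme they obtained an equal division of the monopoly profit, but only at the parameter value that forces the two prices to coincide, and zero-profit equilibria remain there.

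We ask how far this can be improved without changing the entangling operator, the strategy sets or the expected prices. Our starting point is that a homodyne measurement has a random outcome. The noise is idealized away in \cite{ldm}, and the outcome is replaced by its mean in \cite{fs}. The Bertrand payoff is discontinuous, so this simplification matters. We keep the noise and prove two results.

The first concerns uniqueness. If both modes start in the same state and its position distribution satisfies a hazard rate condition, which every Gaussian distribution does, then the game has a unique correlated equilibrium (Theorem~\ref{thm:unique}). For small noise an explicit formula describes the passage from zero profit to the monopoly profit (Proposition~\ref{prop:profit}).

The second is a lower bound with a matching construction (Theorem~\ref{thm:main}). For independent, identical, centred inputs of finite variance, every symmetric Nash equilibrium loses at least a fraction $(0.814\ldots-o(1))\e^{-2\gamma}$ of the monopoly profit as $\gamma\to\infty$. Inputs built from the Airy function attain the constant. The loss in the Cournot game of \cite{ldm} is of order $\e^{-4\gamma}$, so the two duopolies have different exponents.

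Several of our tools are classical. Random perturbations smooth price competition in the model of Perloff and Salop \cite{ps}. There, and in tournaments \cite{lr}, the integral of the squared noise density measures the intensity of competition. Log-concavity gives existence of price equilibria in \cite{cn}. Uniqueness arguments based on extreme strategies appear in \cite{moulin,mr}, and the noiseless classical Bertrand game has a unique correlated equilibrium \cite{js}. Our game differs from these pricing models in that the noise enters the price paid and each strategy moves both prices. Lemma~\ref{lem:airy} is an analogue, for the minimum of two samples, of an inequality of Hodges and Lehmann \cite{hl}.

\section{Bertrand duopoly problem}
Two firms have unit cost $c$ and face the demand $\max\{a-t,0\}$ at price $t$, where $0\leqslant c<a$. Put
\[
m=\frac{a+c}{2},\qquad d=\frac{a-c}{2},\qquad \varphi(t)=(t-c)\max\{a-t,0\}\quad(t\in\mathbb R).
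\]
Let $\chi(D)$ equal $1$, $\frac12$ or $0$ according as $D<0$, $D=0$ or $D>0$. At prices $P_1,P_2$, firm 1 earns $\varphi(P_1)\chi(P_1-P_2)$ and firm 2 earns $\varphi(P_2)\chi(P_2-P_1)$. The joint profit is at most the monopoly profit $\varphi(m)=d^2$. For random prices we define the \emph{relative loss}
\begin{equation}
L=1-d^{-2}\,\E\,\varphi(\min\{P_1,P_2\}).
\end{equation}
The classical equilibrium $(c,c)$ has $L=1$.

We note that $\varphi'>0$ on $(-\infty,m)$ and $\varphi'<0$ on $(m,a)$. On $(c,a)$ the ratio $\varphi'/\varphi$ decreases strictly from $+\infty$ to $-\infty$. When convenient we choose the unit of price so that $d=1$. Then $m\geqslant1$ and
\begin{equation}\label{unit}
\varphi(m+t)=\begin{cases}1-t^2&\mbox{if }t\leqslant1,\\0&\mbox{if }t>1.\end{cases}
\end{equation}
We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

\section{Quantum Bertrand duopoly}
\subsection{The Li--Du--Massar scheme with measured prices}\label{sec:scheme}
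Two modes are prepared in a state $\rho\otimes\rho$ and entangled by $\hat J(\gamma)=\exp\{-\gamma(\hat a_1^\dag\hat a_2^\dag-\hat a_1\hat a_2)\}$, where $\gamma\geqslant0$. Firm $i$ chooses $x_i\in[0,\infty)$ and applies $\hat D_i(x_i)=\exp\{x_i(\hat a_i^\dag-\hat a_i)/\sqrt2\}$. Then $\hat J(\gamma)^\dag$ is applied and $\hat X_i=(\hat a_i^\dag+\hat a_i)/\sqrt2$ is measured. By \cite{ldm},
\[
\hat J(\gamma)^\dag\bigl(\hat D_1(x_1)\otimes\hat D_2(x_2)\bigr)\hat J(\gamma)=\hat D_1(p_1)\otimes\hat D_2(p_2),
\]
where
\begin{equation}\label{prices}
p_1=x_1\cosh\gamma+x_2\sinh\gamma,\qquad p_2=x_2\cosh\gamma+x_1\sinh\gamma.
\end{equation}
The outcomes are therefore $P_i=p_i+\xi_i$, where $\xi_1,\xi_2$ are independent and have the distribution of $\hat X$ in $\rho$. We take these outcomes as the prices. The payoffs are
\begin{equation}\label{game}
u_1(x_1,x_2)=\E\,\varphi(P_1)\chi(P_1-P_2),\qquad u_2(x_1,x_2)=u_1(x_2,x_1).
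\end{equation}

By an \emph{input} we mean any distribution of $\xi_i$ with mean zero and finite variance. Thus the expected prices are always those of \cite{fs}. A density $f$ is realized by the wave function $\sqrt f$, and the vacuum gives the normal distribution with variance $\frac12$. We also allow singular distributions, so that $\xi_i\equiv0$ gives the game of \cite{fs}.

The entanglement will enter through
\begin{equation}
\eta=1-\tanh\gamma=\frac{2}{\e^{2\gamma}+1}\in(0,1].
\end{equation}
A firm that lowers its own price by $s$ gains only $\eta s$ relative to its rival.

Suppose an input has a positive density $f$. Let $g(z)=\int_z^\infty f$ be its survival function and $h=f/g$ its hazard rate. We call the input \emph{regular} if $h$ is continuously differentiable and
\begin{itemize}
\item $h'/h$ is positive and nonincreasing,
\item $h'(z)/(|z|h(z))$ has a finite positive limit as $z\to-\infty$.
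\end{itemize}
Regularity is preserved by rescaling. For a standard normal $Z$ we have $(h'/h)(z)=h(z)-z=\E(Z-z\mid Z>z)$, whose derivative is $-\Var(Z\mid Z>z)$. Hence the vacuum and all squeezed vacua are regular.

For a regular input, $h$ and $-f'/f=h-h'/h$ are strictly increasing. In particular $f$ is log-concave and bounded. Moreover, $z^{-2}\log h(z)$ has a finite negative limit as $z\to-\infty$. Since $\varphi$ vanishes on $[a,\infty)$, this justifies the differentiations and integrations by parts below.

\subsubsection*{Nash equilibrium analysis}
A \emph{correlated equilibrium} is a probability measure on $[0,\infty)^2$ under which neither firm gains by replacing its strategy with a Borel function of that strategy. Pure and mixed Nash equilibria are special cases. We fix a regular input and determine all correlated equilibria.

For real $p_1,p_2$ put $k(t)=f(t-p_1)g(t-p_2)$ and
\[
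u=\int\varphi k,\qquad A=\int\varphi'k,\qquad B=\int\varphi(t)h(t-p_2)k(t)\,dt.
\]
Then $u$ is the payoff of firm 1. Writing $\partial_i=\partial/\partial p_i$, we have $\partial_2u=B$ and $(\partial_1+\partial_2)u=A$. By (\ref{prices}),
\begin{equation}\label{G}
\frac{\partial u_1}{\partial x_1}=G(p_1,p_2)\cosh\gamma,\qquad G=A-\eta B.
\end{equation}
We study the sign of $G$ in five steps.

\begin{enumerate}
\item \emph{At every point, $A>0$ or $B>0$.}

Since $h$ increases and $\varphi$ changes sign at $c$, we have $B\geqslant h(c-p_2)u$. This settles the case $u>0$. Suppose $u\leqslant0$. The function $\lambda=-k'/k$ is strictly increasing. If $\lambda(c)\leqslant0$, then $A=\int\varphi\lambda k>\lambda(c)u\geqslant0$. If $\lambda(c)>0$, then
\[
A=\int_{-\infty}^c\varphi'k+\int_c^a\varphi\lambda k>0.
\]
In particular, $G\geqslant0$ implies $A>0$.

\item \emph{At every zero of $G$ we have $\partial_1G<0$ and $(\partial_1+\partial_2)G<0$.}

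Write $G=\int\psi k$ with $\psi(t)=\varphi'(t)-\eta\varphi(t)h(t-p_2)$. The function $\psi$ is positive on $(-\infty,c]$, and $\psi/\varphi$ decreases strictly on $(c,a)$ from $+\infty$ to $-\infty$. So for some $t_1$ it is positive on $(-\infty,t_1)$ and negative on $(t_1,a)$. Therefore
\[
\partial_1G=\int\psi(t)\Bigl(-\frac{f'}f\Bigr)(t-p_1)\,k(t)\,dt<\Bigl(-\frac{f'}f\Bigr)(t_1-p_1)\,G=0.
\]

Next, the function $w(t)=(-f'/f)(t-p_1)+(1-\eta)h(t-p_2)$ is strictly increasing, and
\[
G=\int\varphi wk,\qquad(\partial_1+\partial_2)G=\int\varphi'wk.
\]
If $w(m)\leqslant0$, then $\int\varphi'wk<w(m)A\leqslant0$ by Step 1. Suppose $w(m)>0$. Then $w(c)<0$, since otherwise $G=\int_{-\infty}^c\psi k+\int_c^a\varphi wk>0$. So $w$ vanishes at some $t_0\in(c,m)$. Put $\kappa_0=\varphi'(t_0)/\varphi(t_0)>0$. The function $\varphi'-\kappa_0\varphi$ is positive on $(-\infty,t_0)$ and negative on $(t_0,a)$. Hence $\int\varphi'wk=\int(\varphi'-\kappa_0\varphi)wk<0$.

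Consequently $G$ crosses zero only downwards along every direction in the cone spanned by $(1,0)$ and $(1,1)$:
\begin{equation}\label{cone}
G(p)\leqslant0,\quad q_1\geqslant q_2\geqslant0,\quad q\ne0\quad\Longrightarrow\quad G(p+q)<0.
\end{equation}

\item \emph{There is $\bar p>0$ such that $G<0$ whenever $p_1\geqslant\bar p$ and $p_2\geqslant0$.}

For $p_2\geqslant0$ the function $\varphi'(t)g(t-p_2)-\eta\varphi(t)f(t-p_2)$ is at most $\varphi'(t)g(a)$ on $(m,a)$. On $(-\infty,m)$ it is at most $C_0(1+t^2)$, with $C_0$ independent of $p_2$. The number $\ell=(f'/f)(a-p_1)$ tends to $+\infty$ with $p_1$, and $(f'/f)(t-p_1)\geqslant\ell$ for $t\leqslant a$. Thus, for large $p_1$,
\[
\frac{G}{f(m-p_1)}\leqslant-g(a)d^2+C_0\int_{-\infty}^m(1+t^2)\e^{\ell(t-m)}dt<0.
\]

We may now define
\begin{equation}\label{pstar}
p^*=\min\{p\geqslant0:G(p,p)\leqslant0\},\qquad x^*=\e^{-\gamma}p^*.
\end{equation}
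Either $G(p^*,p^*)=0$ or $x^*=0$. The vector $(\cosh\gamma,\sinh\gamma)$ lies in the cone of (\ref{cone}). Hence $u_1(\cdot,x^*)$ increases strictly up to $x^*$ and decreases strictly afterwards, and $(x^*,x^*)$ is a Nash equilibrium. Its payoff is positive, because $u_1(x_1,x^*)\to0$ as $x_1\to\infty$.

\item \emph{Comparison with a symmetric function.} Assume $p^*>0$ and put
\[
G^*(p_1,p_2)=\int\left(\frac{\varphi'(t)}{h(t-p^*)}-\eta\varphi(t)\right)f(t-p_1)f(t-p_2)\,dt.
\]
This function is symmetric. The bracket changes sign once, from positive to negative. As in Step 2, both partial derivatives of $G^*$ are therefore negative at its zeros. We claim that for $p\ne(p^*,p^*)$,
\begin{align}
p_1\geqslant p_2,\quad G(p)\geqslant0\quad&\Longrightarrow\quad G^*(p)>0,\label{high}\\
p_1\leqslant p_2,\quad G(p)\leqslant0\quad&\Longrightarrow\quad G^*(p)<0.\label{low}
\end{align}
To prove this, write $G^*=\int\varphi'Rk-\eta B$ with $R(t)=h(t-p_2)/h(t-p^*)$.

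In case (\ref{high}), property (\ref{cone}) forces $p_2<p^*$. Then $R>1$, and $R$ is nonincreasing because $h'/h$ is. Since $A>0$, we get $\int\varphi'Rk\geqslant R(m)A>A$. Thus $G^*>G\geqslant0$.

In case (\ref{low}), property (\ref{cone}) forces $p_2>p^*$. Then $R<1$ and $R$ is nondecreasing, so $G^*\leqslant R(m)A-\eta B$. If $A>0$, this is less than $G$. If $A\leqslant0$, it is negative because $B>0$.

\item \emph{There is no other correlated equilibrium.}

By Step 3, every strategy above $\bar p$ is strictly dominated by $\bar p$. So a correlated equilibrium has compact support. Let $l$ and $r$ be the smallest and largest points in the union of the supports of its marginals. Write $p(x_1,x_2)$ for the pair (\ref{prices}). If $r=0$, then $G(0,0)\leqslant0$ and $x^*=0$, and we are done. Assume $r>0$.

There is $y\in[l,r]$ with $G(p(r,y))\geqslant0$. Otherwise $G\circ p<0$ on $[r-\varepsilon,r]\times[l,r]$ for some $\varepsilon\in(0,r)$. A firm with $r$ in its support would then gain by replacing $x$ with $\min\{x,r-\varepsilon\}$. In the same way, using $\max\{x,l+\varepsilon\}$, there is $y'\in[l,r]$ with $G(p(l,y'))\leqslant0$.

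By (\ref{cone}), the first inequality excludes $p^*=0$. Step 4 and the symmetry of $G^*$ now give
\[
G^*(p(r,y))\geqslant0\geqslant G^*(p(y',l)).
\]
But $p(r,y)\geqslant p(y',l)$ in both coordinates, and $G^*$ crosses zero only downwards in such directions. So the two points coincide and $G^*$ vanishes there. The map (\ref{prices}) is injective, so $y=l$. By (\ref{high}), $p(r,l)=(p^*,p^*)$. Hence $l=r=x^*$.
\end{enumerate}

We have proved the following.

\begin{theorem}\label{thm:unique}
For every regular input and every $\gamma\geqslant0$, game (\ref{game}) has exactly one correlated equilibrium, and hence exactly one pure or mixed Nash equilibrium. It is the profile $(x^*,x^*)$ given by (\ref{pstar}), and both firms earn a positive profit.
\end{theorem}

\subsubsection*{Equilibrium payoffs}
Let $Z_1,Z_2$ be independent copies of a variable $Z$ with density $f$. We put
\begin{equation}\label{Iv}
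M=\min\{Z_1,Z_2\},\qquad I=\int f^2,\qquad v=\Var M.
\end{equation}
Fix a regular $Z$, consider the input $\sigma Z$, and take $d=1$. At equal expected prices, formula (\ref{G}) reads
\begin{equation}\label{diag}
G(m+b,m+b)=\tfrac12\E\,\varphi'(m+b+\sigma M)-\frac\eta\sigma\int\varphi(m+b+\sigma z)f(z)^2dz.
\end{equation}
We evaluate two limits, using (\ref{unit}) and dominated convergence.

First, let $\sigma\to0$ and $2\eta I/\sigma\to S$. If $S$ is finite, then for each $b<1$ expression (\ref{diag}) tends to $-b-\frac S2(1-b^2)$. On $(-\infty,1)$ this function changes sign only at
\[
b_0=-\frac{S}{1+\sqrt{1+S^2}}.
\]
If $S=\infty$, we divide (\ref{diag}) by $\eta I/\sigma$ and obtain the limit $b^2-1$, with the sign change at $b_0=-1$. In both cases (\ref{cone}) gives $p^*-m\to b_0$, and so $L\to b_0^2$.

Second, let $\gamma\to\infty$ with $\sigma=\beta\sqrt\eta$ and $b=y\sqrt\eta$. Then $G/\sqrt\eta\to-y-\beta\,\E M-I/\beta$. Hence $(p^*-m)/\sqrt\eta$ tends to $y_0=-\beta\,\E M-I/\beta$, and $L/\eta\to\E(y_0+\beta M)^2$.

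In the original units these limits read as follows.

\begin{proposition}\label{prop:profit}
Let $Z$ be regular and let $L$ be the equilibrium loss for the input $\sigma Z$.
\begin{enumerate}
\item[(i)] If $\sigma/d\to0$ and $\eta(a-c)I/\sigma\to S\in[0,\infty]$, then
\[
1-L\longrightarrow\frac{2}{1+\sqrt{1+S^2}}.
\]
\item[(ii)] If $\sigma=\beta d\sqrt\eta$ with $\beta>0$ fixed and $\gamma\to\infty$, then $L/\eta\to I^2/\beta^2+\beta^2v$. For $\beta^2=I/\sqrt v$ this limit is $2I\sqrt v$.
\end{enumerate}
\end{proposition}

If $\gamma$ is fixed and $\sigma\to0$, then $S=\infty$ and $p^*\to c$. Of all the equilibria listed in \cite{fs}, vanishing regular noise of a fixed shape thus selects $(c\e^{-\gamma},c\e^{-\gamma})$. If instead $\e^{-2\gamma}\ll\sigma/d\ll1$, the unique equilibrium pays each firm almost $(a-c)^2/8$.

For standard normal $Z$ we have $I=1/(2\sqrt\pi)$ and $v=1-1/\pi$. A suitably squeezed vacuum therefore gives $L\sim\eta\sqrt{\pi-1}/\pi$.

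\subsection{Bertrand duopoly with optimal input states}
Part (ii) of Proposition~\ref{prop:profit} leads us to minimize $I\sqrt v$. We use standard facts about the Airy function \cite[Chapter 9]{dlmf}. It satisfies $\Ai''(z)=z\Ai(z)$, it is entire of order $3/2$, and its zeros $a_1>a_2>\cdots$ are real and negative. The largest zero of $\Ai'$ is $\alpha=-1.01879\ldots>a_1$. On $[\alpha,\infty)$ the function $\Ai$ decreases to zero, and $-\Ai'(z)/\Ai(z)\sim\sqrt z$ as $z\to\infty$. Put
\[
K=(\alpha^2/3)^{3/2}=0.2035\ldots
\]
Let $Z^0$ have the survival function $\Ai(z)/\Ai(\alpha)$ on $[\alpha,\infty)$. Its hazard rate $h_0$ equals $-\Ai'/\Ai$ on this half-line and zero to the left of it.

On $(\alpha,\infty)$ we have $h_0'=h_0^2-z$. With $H(z)=\int_{-\infty}^zh_0^2$, it follows that
\[
h_0(z)-H(z)\geqslant\tfrac12(\alpha^2-z^2)\qquad(z\in\mathbb R),
\]
with equality for $z\geqslant\alpha$. Now let $Z$ have any density $f$ for which $I$ and $v$ are finite, and let $g$ be its survival function. The minimum $M$ has density $2fg$ and survival function $g^2$. Hence
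\[
0\leqslant\int(f-h_0g)^2=I-\E h_0(M)+\E H(M)\leqslant I-\tfrac12(\alpha^2-\E M^2).
\]
Applying this to $t(Z-\E M)$ gives $2I/t+t^2v\geqslant\alpha^2$ for all $t>0$. The choice $t^3=I/v$ yields $3(I^2v)^{1/3}\geqslant\alpha^2$. For $Z=Z^0$ the display is an equality, so $\alpha^2\geqslant2I+v\geqslant3(I^2v)^{1/3}$. This proves the next statement.

\begin{lemma}\label{lem:airy}
Every density with finite $I$ and $v$ satisfies $I\sqrt v\geqslant K$. Equality holds for $Z^0$.
\end{lemma}

The distribution of $Z^0$ is not regular, but regular ones approximate it. Hadamard's factorization gives $h_0'(z)=\sum_n(z-a_n)^{-2}$ for $z>\alpha$. So $h_0'$ is positive and decreasing there, and the same holds for $h_0'/h_0$. Put $z_j=\alpha+1/j$ and
\begin{equation}\label{hj}
h_j(z)=\begin{cases}
h_0(z)&\mbox{if }z\geqslant z_j,\\
h_0(z_j)\exp\left\{\dfrac{h_0'(z_j)}{h_0(z_j)}(z-z_j)-(z-z_j)^2\right\}&\mbox{if }z<z_j.
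\end{cases}
\end{equation}
The distribution with hazard rate $h_j$ is a regular input once it is centred. Centring does not change its constants $I_j$ and $v_j$.

To the left of $z_j$, its density before centring is at most $h_0(z_j)\e^{-(z-z_j)^2}$, and $h_0(z_j)\to0$. To the right, it is the density of $Z^0$ multiplied by a constant that tends to 1. Hence $I_j\sqrt{v_j}\to K$. Let $\Lambda_{\rm reg}(\gamma)$ be the infimum of the equilibrium loss over regular inputs. Proposition~\ref{prop:profit}(ii) gives
\begin{equation}\label{upper}
\limsup_{\gamma\to\infty}\Lambda_{\rm reg}(\gamma)/\eta\leqslant2K.
\end{equation}

\subsubsection*{Nash equilibrium analysis}
We now show that no input does better. The input may depend on $\gamma$ in any way and need not have a density. The firms may also randomize, so the first-order condition (\ref{diag}) is no longer available.

Take $d=1$. Consider a sequence of values $\gamma\to\infty$, each with an input and a symmetric mixed Nash equilibrium, such that $L/\eta$ has a finite limit. We must show that this limit is at least $2K$. We suppress the index of the sequence. The strategies $x_1,x_2$ are independent and identically distributed, and they are independent of the noise.

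Let $\mu$ be a median of $x_1\sinh\gamma$, and put
\[
U_i=x_i\sinh\gamma-\mu,\qquad Y_i=\e^{-\gamma}x_i+\xi_i+2\mu-m.
\]
The pairs $(U_i,Y_i)$ are independent and identically distributed, and $P_i-m=U_1+U_2+Y_i$. With $W=U_1+U_2+\min\{Y_1,Y_2\}$, formula (\ref{unit}) gives
\begin{equation}\label{LW}
L=\E[W^2;W\leqslant1]+\Prob(W>1).
\end{equation}
In particular, $\Prob(|W|\geqslant r)\leqslant L/r^2$ for $0<r\leqslant1$.

\begin{enumerate}
\item \emph{Passage to a limit.} Write $Y_i=\kappa U_i+\zeta_i$, where $\kappa=\e^{-\gamma}/\sinh\gamma\to0$ and $\zeta_i$ is $\xi_i$ plus a constant. Then $W$ is a nondecreasing function of the four independent variables $U_1,U_2,\zeta_1,\zeta_2$. Let $z$ be a median of $\zeta_1$. Both $\Prob(W\geqslant z)$ and $\Prob(W\leqslant z)$ are at least $1/16$, so $z=O(\sqrt\eta)$. For $r>0$,
\[
\Prob(W\geqslant z+r)\geqslant\max\left\{\tfrac18\Prob(U_1\geqslant r),\ \tfrac14\Prob(\zeta_1\geqslant z+r)^2\right\},
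\]
and the same estimate holds for the lower tails. Hence $U_1/\sqrt\eta$ and $\zeta_1/\sqrt\eta$ are tight.

Pass to a subsequence along which they converge in distribution, to $\bar U$ and $Z$ respectively. Then $Y_1/\sqrt\eta$ converges to $Z$, and $W/\sqrt\eta$ converges to
\[
\bar W=\bar U_1+\bar U_2+M,\qquad M=\min\{Z_1,Z_2\},
\]
where the four copies are independent. By (\ref{LW}), the variables $W\mathbf 1_{\{W\leqslant1\}}/\sqrt\eta$ have the same limit and are bounded in mean square. Their means therefore converge to $\E\bar W$, and
\begin{equation}\label{fatou}
\lim L/\eta\geqslant\E\bar W^2\geqslant(\E\bar W)^2+\Var M.
\end{equation}

\item \emph{Two estimates of lower tails.} With probability at least $1/4$ we have $U_1,U_2\leqslant0$, and then $W\leqslant\xi_1+(2+\kappa)\mu-m$. Since $\E\xi_1=0$, Jensen's inequality gives
\[
L\geqslant\E W_-^2\geqslant\tfrac14\bigl(m-(2+\kappa)\mu\bigr)_+^2.
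\]
Thus $\liminf\mu\geqslant1/2$. Next put $V=U_2+Y_2$. We have $W\leqslant U_1+V$, and $U_1$ is independent of $V$ and has median zero. So
\begin{equation}\label{V}
\E V_-^2\leqslant2L.
\end{equation}

\item \emph{A random price cut.} Fix $\theta>0$, and put $\delta=\eta^{1/4}$ and $\tau=\theta\eta^{3/2}$. Let $s$ be uniform on $[0,\theta\sqrt\eta]$ and independent of everything else. Whenever $|U_1|\leqslant\delta$, let firm 1 replace $x_1$ with $x_1-s/\cosh\gamma$. By Step 2 this number is nonnegative for large $\gamma$.

The deviation lowers $P_1$ by $s$, and it lowers $D=P_1-P_2=Y_1-Y_2$ by $\eta s$. Its gain is $\Gamma_1+\Gamma_2$, where
\begin{align*}
\Gamma_1&=\E\bigl[(\varphi(P_1-s)-\varphi(P_1))\chi(D);\ |U_1|\leqslant\delta\bigr],\\
\Gamma_2&=\E\bigl[\varphi(P_1-s)(\chi(D-\eta s)-\chi(D));\ |U_1|\leqslant\delta\bigr].
\end{align*}
In equilibrium, $\Gamma_1+\Gamma_2\leqslant0$.

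\item \emph{The effect on existing sales.} If $\chi(D)>0$, then $P_1=m+W$, and (\ref{unit}) gives
\[
\varphi(P_1-s)-\varphi(P_1)\geqslant(2sW-s^2)\mathbf 1_{\{W\leqslant1\}}.
\]
The right-hand side has second moment $O(\eta^2)$, and $\Prob(|U_1|>\delta)\to0$. By the Cauchy--Schwarz inequality, dropping the restriction $|U_1|\leqslant\delta$ from the resulting bound changes it by $o(\eta)$. By symmetry between the firms, we may then replace $\chi(D)$ with $\frac12$. We obtain
\begin{equation}\label{G1}
\Gamma_1\geqslant\frac{\theta\eta}2\left(\E\bar W-\frac\theta3\right)-o(\eta).
\end{equation}

\item \emph{The effect of new sales.} The factor $\Delta=\chi(D-\eta s)-\chi(D)$ lies in $[0,1]$ and vanishes unless $0\leqslant D\leqslant\tau$. Its average over $s$ is $(1-D/\tau)_+$ for $D>0$ and $\frac12$ for $D=0$.

Let $\mathcal E_i$ be the event $\{|U_i|\leqslant\delta,\ |Y_i|\leqslant\delta\}$. Its probability tends to 1. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$ and
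\[
f_\eta(y)=\frac1{\theta\eta}\,\Prob\bigl(\mathcal E_1,\ y\leqslant Y_1/\sqrt\eta\leqslant y+\theta\eta\bigr),\qquad N=\int f_\eta^2.
\]
Symmetry and Fubini's theorem give
\[
\E[\Delta;\mathcal E]=\tfrac12\E\bigl[(1-|D|/\tau)_+;\mathcal E\bigr]=\tfrac12\theta\eta N.
\]
On $\mathcal E$ we have $\varphi(P_1-s)\geqslant1-o(1)$ uniformly.

Outside $\mathcal E$, new sales may be made at a loss. If $D\geqslant0$ and $|U_1|\leqslant\delta$, then $P_1-s-m\geqslant V-\frac12$ for large $\gamma$. By (\ref{unit}), this implies $\varphi(P_1-s)\geqslant-4V_-^2$. Given $(U_2,Y_2)$, the probability that $0\leqslant D\leqslant\tau$ is at most
\[
Q=\sup_y\Prob(y\leqslant Y_1\leqslant y+\tau).
\]
Using (\ref{V}), we conclude that
\begin{equation}\label{G2}
\Gamma_2\geqslant(1-o(1))\tfrac12\theta\eta N-8LQ.
\end{equation}

\item \emph{The limiting incentive constraint.} Combining (\ref{G1}) and (\ref{G2}), we get
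\begin{equation}\label{N}
(1-o(1))N\leqslant-\E\bar W+\frac\theta3+\frac{16LQ}{\theta\eta}+o(1).
\end{equation}
Since $Q\leqslant1$, the numbers $N$ are bounded. The measures $f_\eta(y)\,dy$ converge weakly to the distribution of $Z$. By weak compactness in the space of square-integrable functions, $Z$ has a density $f$ with $I=\int f^2\leqslant\liminf N$.

In particular, $Z$ has no atoms. The distribution functions of $Y_1/\sqrt\eta$ therefore converge uniformly, and $Q\to0$ because $\tau/\sqrt\eta\to0$. Using (\ref{N}) once more, we find $I\leqslant-\E\bar W+\theta/3$. As $\theta$ is arbitrary, $-\E\bar W\geqslant I$. Now (\ref{fatou}) and Lemma~\ref{lem:airy} give
\[
\lim L/\eta\geqslant I^2+v\geqslant2I\sqrt v\geqslant2K.
\]
\end{enumerate}

Together with (\ref{upper}) and $\eta\sim2\e^{-2\gamma}$, this proves our main result.

\begin{theorem}\label{thm:main}
Let $0\leqslant c<a$. Let $\Lambda(\gamma)$ be the infimum of the relative loss in game (\ref{game}) over all inputs with mean zero and finite variance and all symmetric pure or mixed Nash equilibria. Then
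\[
\lim_{\gamma\to\infty}\e^{2\gamma}\Lambda(\gamma)=4\left(\frac{\alpha^2}3\right)^{3/2}=0.8140\ldots
\]
The limit is the same if the infimum is restricted to regular inputs, for which the equilibrium is unique. Centred and rescaled copies of the distributions (\ref{hj}) suffice to attain it.
\end{theorem}

\subsection{Bertrand duopoly with different input states}
Some symmetry assumption is needed in Theorem~\ref{thm:main}, since \cite{fs} contains equilibria in which one firm takes the whole monopoly profit. The next example shows that, if the two inputs may differ, nearly equal profits do not imply the bound.

Let $d=1$ and $\eta\leqslant1/10$. Let $T_1$ equal $-\eta$ or $\eta$ with probabilities $\frac14$ and $\frac34$. Independently, let $T_2$ equal $0$ or $2\eta$ with probabilities $\frac23$ and $\frac13$. Take $\xi_i=T_i-\E T_i$, and choose the strategies so that $p_i=m+\E T_i$. This requires
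\[
x_1+x_2=(p_1+p_2)\e^{-\gamma}\geqslant2\e^{-\gamma},\qquad x_2-x_1=\eta\e^{\gamma}/6\leqslant\e^{-\gamma}/3,
\]
so both strategies are positive. Firm 1 sells at $m-\eta$ and at $m+\eta$, each with probability $\frac14$. Firm 2 sells at $m$ with probability $\frac12$. The payoffs are $(1-\eta^2)/2$ and $1/2$.

Suppose a firm shifts its own price by $s$. The price difference then changes by $\eta s$.
\begin{enumerate}
\item If $|s|<1$, the seller is unchanged in every realization. A deviating firm 2 earns $(1-s^2)/2$. A deviating firm 1 earns $(1-\eta^2-s^2)/2$ if $s+\eta\leqslant1$, and at most $\frac14$ otherwise.
\item If $|s|\geqslant1$, the deviator's price is at distance at least $1-2\eta$ from $m$. Its payoff is at most $4\eta<(1-\eta^2)/2$.
\end{enumerate}
The profile is therefore a Nash equilibrium, with $L=\eta^2/2$. Table~\ref{tab} collects the results. Its last row is computed from the Cournot payoffs in \cite{ldm}.

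\begin{table}[ht]
\centering
\caption{Relative loss of joint profit, with $\eta=1-\tanh\gamma$. Asymptotic entries refer to $\gamma\to\infty$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline\noalign{\smallskip}
Inputs&Equilibrium&Loss\\
\noalign{\smallskip}\hline\noalign{\smallskip}
No noise \cite{fs}&any symmetric pure&$1$\\
Squeezed vacua, Proposition~\ref{prop:profit}(ii)&unique&$\sim0.4658\ldots\eta$\\
Airy-type inputs (\ref{hj}), infimum&unique&$\sim0.4070\ldots\eta$\\
All identical inputs, infimum&symmetric mixed&$\sim0.4070\ldots\eta$\\
Two different two-point inputs&asymmetric pure&$\eta^2/2$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
Cournot game \cite{ldm}&symmetric pure&$\eta^2/(4-\eta)^2$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\section{Conclusions}
The negative conclusion of \cite{fs} about the Li--Du--Massar scheme depends on using expectation values as prices. With measured prices and regular inputs, including the original vacuum, the scheme has a single equilibrium, and both firms profit in it. With suitably scaled inputs this equilibrium tends to the Pareto optimal outcome $((a-c)^2/8,(a-c)^2/8)$ as $\gamma\to\infty$.

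The speed of convergence is limited by two opposing effects. Noise weakens the incentive to undercut, but it also scatters the selling price around the monopoly price. For identical centred inputs and symmetric equilibria, the best compromise loses a fraction $(0.814\ldots+o(1))\e^{-2\gamma}$ of the monopoly profit, whatever the energy of the inputs.

Our bound concerns the operator $\hat J(\gamma)$, product inputs and displacement strategies. As in \cite{fs}, a classical referee could simulate the resulting game, so the bound does not say that other mechanisms need entanglement. We have not determined $\Lambda(\gamma)$ at finite $\gamma$, nor the optimal loss for two different inputs with nearly equal profits.

\end{document}
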